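# Conditionally tight thresholds for system-wide diversity when users and items arrive and depart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antikacioglu, Bajpai and Ravi score a recommendation subgraph by its relevance, the item categories that each user sees, and the user types that each item reaches. They left open how to optimize this score when users and items arrive and depart. We study their objective with overlapping categories and types, extended by a term for system-wide coverage of categories. (1) Against an oblivious adversary, we maintain a $(1/2-\varepsilon)$-approximation when users arrive and depart, and a $(\rho^*-\varepsilon)$-approximation when items do as well. Here $\rho^*=0.3178\ldots$ is the optimal semi-streaming ratio under a matroid constraint. For bounded list sizes, thresholds and overlaps, the amortized time per candidate edge is polylogarithmic. (2) Our main result is that $\rho^*$ is optimal for the extended objective, assuming a non-uniform Orthogonal Vectors hypothesis. Beating it requires update time polynomial in the number $n$ of candidate edges, even if only the optimal value is to be estimated and there are only $n^{o(1)}$ users and categories. Under the same hypothesis, $1/2$ is optimal for user updates. (3) Unconditionally, a one-pass algorithm that beats $\rho^*$ needs $n^{1-o(1)}$ bits of memory, again with only $n^{o(1)}$ users and categories.

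## 1 Introduction

Diversity in a recommender system matters at three levels. A user should see several kinds of items, an item should reach several kinds of users, and the platform as a whole should cover the categories of its catalog. Antikacioglu, Bajpai and Ravi [1] identify these goals and capture the first two by the thresholded metrics $TUDiv$ and $TIDiv$. They optimize these metrics over subgraphs of a fixed graph of candidate recommendations.

In practice the candidate graph keeps changing, and [1] closes by proposing the setting in which users or items arrive and depart. Recomputing after every change gives the ratio $1-1/e$, but it requires reading the whole graph each time. We ask what ratio is possible when the work must be roughly proportional to the size of the change.

We answer this question for an objective with a term for each of the three levels, under a non-uniform version of the Orthogonal Vectors (OV) hypothesis. The answer depends on which side moves. If users come and go with their candidate lists, the best ratio is $1/2$. If items come and go, it is
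$$\rho^*=\frac1{z+2}=0.3178\ldots,\qquad\text{where } z>0 \text{ solves } e^z=z+2 .$$

The difficult part is the lower bound for items. The objective is given explicitly and the algorithm may store all of it, so no information can be hidden. We must instead make good recommendations computationally hard to find.

Our algorithms apply in particular to the original objective of [1]. Our lower bounds use the system-level term, and we do not claim tightness without it.

## 2 Related Work and Contributions

### 2.1 Subgraph Selection and Submodularity

For disjoint categories and types, the objective of [1] is optimized exactly by a minimum cost flow. With overlaps it is a monotone submodular function under a partition matroid constraint. For such problems the greedy algorithm gives $1/2$ [2], and continuous greedy gives $1-1/e$ [3].

### 2.2 Dynamic Algorithms

Under a cardinality constraint, the ratio $1/2-\varepsilon$ can be maintained with polylogarithmically many value queries per update [4]. Chen and Peng [5] show that beating $1/2$ needs polynomially many queries, and ask about corresponding bounds on running time. We use their tree-shaped update sequence.

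Under a matroid constraint, Banihashem et al. [6] maintain $1/4-\varepsilon$ in polylogarithmic time. For submodular matchings, [7] obtains $1/3.978$ with polylogarithmically many queries and excludes $1/3.869$. Conditional time bounds for other dynamic covering problems appear in [8, 9]. We know of no earlier bound on update time that excludes a ratio below $1/2$ for explicit coverage under a partition constraint, with sets inserted and deleted whole.

### 2.3 Streaming Algorithms

The ratio $\rho^*$ was achieved by Chan et al. [10] for partition matroids in the preemptive online model, and by Feldman et al. [11] for all matroids in one pass. For a cardinality constraint the one-pass threshold is $1/2$ [12].

Hajiaghayi, Mittal and Monemizadeh [13] recently proved that $\rho^*$ is optimal with $k\operatorname{polylog}n$ bits of memory, where $k$ is the rank. Their instances have $n=k^{1+o(1)}$. This is the work closest to ours. The martingale price walk, the rule for offers at returns and the tangent-line charging that we use are theirs. We prove the versions we need in full.

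### 2.4 Hardness of Approximation in P

We use the Aaronson–Wigderson protocol [14] in the manner of the distributed PCPs of Abboud, Rubinstein and Williams [15]. We combine it with masking by a vanishing polynomial, a standard device in zero-knowledge proofs. Labels that ordinary edges preserve and special edges change are familiar from Ruzsa–Szemerédi constructions in streaming [16].

### 2.5 Summary of Contributions

1. We give dynamic algorithms with ratios $1/2-\varepsilon$ and $\rho^*-\varepsilon$ against an oblivious adversary (Theorem 3.1). They combine the selection rules of [2, 10, 11] with layered rebuilding as in [4, 6].
2. We prove that both ratios are optimal for the extended objective under non-uniform OV (Theorem 4.2). The new ingredients are a construction that turns the random process of [13] into small explicit set systems (Section 5), and a minimax argument that obtains hardness at many time scales at once (Section 6).
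3. We show unconditionally that the streaming threshold stays at $\rho^*$ when the memory is raised from $k\operatorname{polylog}n$ to $n^{1-\delta}\operatorname{poly}(k)$ for any fixed $\delta>0$ (Corollary 6.1).

## 3 Maintaining Diverse Recommendations

A *cell* is a user–category pair, an item–type pair, or a single category. A candidate edge $uv$ *touches* the cells $(u,a)$ and $a$ for each category $a$ of $v$, and the cell $(v,b)$ for each type $b$ of $u$. Each cell $\omega$ has a weight $\beta_\omega\ge0$ and an integer threshold $\tau_\omega\ge0$. For a set $H$ of edges, let
$$f(H)=rel(H)+\sum_\omega\beta_\omega\min\bigl(\tau_\omega,\ |\{e\in H: e\text{ touches }\omega\}|\bigr).$$
Here $rel(H)$ is the sum of the nonnegative relevances of the edges. The first two kinds of cells give $TUDiv$ and $TIDiv$, and the third gives the system-level term. The function $f$ is monotone and submodular.

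> **Input:** A candidate graph, initially without edges, a display constraint $c_u$ for each user, and a sequence of updates fixed in advance. Each edge arrives with its relevance and its cells.
>
> **Output:** After each update, a set $H$ of present edges with degree at most $c_u$ at each user $u$, approximately maximizing $f(H)$.

A *user update* inserts or deletes a user with all of its edges. The user's list may name new items, but it does not change while the user is present. An *edge update* inserts or deletes any one edge, so edge updates can express arrivals and departures on both sides. A reinserted edge counts as new. Time is amortized per inserted or deleted edge.

Let $n$ be a known bound on the number of present edges. Let $c$ bound the display constraints, $\tau$ the thresholds, and $d$ the number of cells per edge. Nonzero weights and relevances lie in $[1,W]$.

**Theorem 3.1.** *For every $\varepsilon>0$, one can maintain $H$ so that at each fixed time*

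*(a) $\mathbb E f(H)\ge(\rho^*-\varepsilon)\,\mathrm{OPT}$ under edge updates;*

*(b) $\mathbb E f(H)\ge(1/2-\varepsilon)\,\mathrm{OPT}$ under user updates.*

*The expected amortized number of arithmetic operations is $\operatorname{poly}(c,d,\tau,1/\varepsilon,\log(nW))$.*

### 3.1 Layered Rebuilding

Both algorithms change a state by serving *requests*. A request has a positive integer size. In each state it is either closed, or open with a class in $\{1,\dots,C\}$. We require the following.

- As services are performed, classes never decrease and closed requests stay closed.
- Serving an open request of class $i$ closes it or raises its class. The service earns a value in $[v_i,2v_i]$.
- Examining or serving a request takes time at most $t_0$ times its size.

**Lemma 3.2.** *Suppose that requests are inserted and deleted obliviously, with total present size at most $n$. One can maintain a sequence of services, of present or departed requests, after which all present requests are closed. At each fixed time, the expected value earned by departed requests is at most $\varepsilon$ times the expected total value. The expected amortized time per unit of size is $t_0\operatorname{poly}(C,\log n,1/\varepsilon)$.*

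*Proof.* Put $C'=C(1+\lfloor\log_2n\rfloor)$, $K=\lceil\log_2 4n\rceil$ and $\eta=\varepsilon/(8C'K)$. We use levels $j=j_{\max},\dots,0$, where $j_{\max}$ is least with $2^{j_{\max}}>n$. Each level extends the service sequence of the level above it and leaves pending requests of total size less than $2^j$.

Each level counts the total size of the updates since it was last built. After an update, take the highest level $j$ whose count is at least $\eta2^j$. Undo levels $j,\dots,0$ and build them again. The input to level $j$ consists of the present requests that level $j+1$ left pending or that arrived after level $j+1$ was built. The top level takes all present requests. The input to level $j$ has size at most $2^{j+2}$. Level $0$ is always rebuilt and leaves nothing pending, so all present requests end up closed.

A level is built in rounds. A round first drops the closed requests, and the level is finished if the remaining size is less than $2^j$. Otherwise there is a bucket $B$ of total size at least $2^j/C'$ whose requests have a common class $i$ and sizes within a factor of two. Call a member of $B$ *eligible* while it is open and has class $i$. An *attempt* draws $K$ uniform members of $B$ and serves the first eligible one. The round ends when an attempt fails.

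While half of $B$ is eligible, an attempt fails with probability at most $1/(4n)$. So with probability at least $3/4$, the round closes or advances requests of total size at least $2^j/(4C')$. The expected number of rounds is therefore $O(CC')$, and each costs $O(2^jKt_0)$. Charging each rebuilding to the count that triggered it gives the time bound.

Now fix a time. The rebuilding times are deterministic. The requests deleted since level $j$ was last built form a fixed set of size less than $\eta2^j$. They make up at most a $2\eta C'$ fraction of the members of any bucket of that level. Given the past, an attempt thus earns at most $4\eta C'Kv_i$ from them in expectation. The first attempt of a round always succeeds, so a round has at most twice as many attempts as services. Summing over attempts gives the fraction $8\eta C'K=\varepsilon$. ∎

### 3.2 Proof of Theorem 3.1

Split each user $u$ into $c_u$ *slots*, each of which displays at most one edge of $u$. We may assume $\mathrm{OPT}\ge1$.

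**User updates.** Each slot is a request, whose size is the degree of its user. The state is a set $S$ of edges. Serving a slot adds its edge of largest marginal value to $S$, earns that value, and closes the slot. A slot with no positive marginal is also closed. The classes are the dyadic ranges of the largest marginal, in decreasing order.

Assign the edges of an optimum $O$ to distinct slots. The final marginal of each is at most the value earned by its slot. Hence $f(O)\le f(S)+\sum_{e\in O}f(e\mid S)\le2f(S)$. Let $H$ consist of the present edges of $S$. By submodularity, $f(H)$ is at least the value earned by present slots. So $\mathbb Ef(H)\ge(1-\varepsilon)\mathrm{OPT}/2$.

**Edge updates.** Put $M=\lceil1/\varepsilon\rceil$, $\lambda_j=(\varepsilon/n)e^{zj/M}$ and $z'=M(e^{z/M}-1)=z+O(\varepsilon)$. The state is a list of *tokens*, each consisting of a slot, an edge and a probability. Let $S$ be the random set of edges obtained by sampling the tokens independently. Write $F=\mathbb Ef(S)$ and $\partial(e)=\mathbb Ef(e\mid S)$.

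A request is a pair $(s,e)$ of a slot and one of its edges, and has size one. If $s$ has $j_s$ tokens, the request is open when $\partial(e)\ge\lambda_{j_s}$, and its class is $j_s+1$. Serving it creates a token with probability $\lambda_{j_s}/(M\partial(e))\le1/M$. This raises $F$ by exactly $\lambda_{j_s}/M$, which is the value earned.

There are $O(M\log(ndW/\varepsilon))$ classes. For each cell we store the first $\tau$ coefficients of the generating polynomial of its load in $S$. This polynomial has one linear factor per edge, so examining or serving a request takes $O(d\tau)$ operations.

The tokens of slot $s$ earn $(\lambda_{j_s}-\lambda_0)/z'$ in total. Since all present requests are closed,
$$\mathrm{OPT}\le F+\sum_{e\in O}\partial(e)\le F+\sum_s(\lambda_{j_s}-\lambda_0)+n\lambda_0=(1+z')F+\varepsilon .$$
Keep the last $M$ tokens of each slot, or all of them if there are fewer. By the geometric sum, these earn at least $(1-e^{-z})F$. Then discard the tokens of departed edges. By submodularity, sampling the remaining tokens independently gives at least the value that they earned.

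The remaining probabilities in a slot sum to at most one. So each slot can instead choose at most one token, with the same marginal probabilities. By submodularity this does not lower the expected value, as one sees by making the change one slot at a time. To maintain the choice, give each slot a fixed random residue modulo $M$, which selects a token by its index. Give it also a fixed uniform number in $[0,1]$, and display the token if this number is at most $M$ times the token's probability. We obtain
$$\mathbb Ef(H)\ge\frac{1-e^{-z}-\varepsilon}{1+z'}\,(\mathrm{OPT}-\varepsilon).$$
Since $(1-e^{-z})/(1+z)=\rho^*$, rescaling $\varepsilon$ completes the proof. ∎

## 4 Hardness and Hard Plans

In the OV problem we are given two lists of $N$ vectors in $\{0,1\}^{h^2}$, where $h=\lceil\log^{2/3}N\rceil$. We must decide whether some vector of the first list is orthogonal to some vector of the second.

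**Hypothesis 4.1 (non-uniform OV).** *There is no $\zeta>0$ for which a randomized word RAM, given $N$ bits of advice that depend only on $N$, decides OV with error at most $1/3$ in time $O(N^{2-\zeta})$.*

Since $h^2=\omega(\log N)$, sparsification [17] and the reduction of Williams [18] derive this from the Strong Exponential Time Hypothesis for randomized RAM algorithms with advice.

In a *coverage instance* there are $k$ users, each of whom sees one item. The objective is the number of categories, out of a set $\Omega$, that contain a displayed item.

**Theorem 4.2.** *Assume Hypothesis 4.1. For every $\varepsilon>0$ there is $\delta>0$ with the following property. No randomized algorithm for coverage instances, with expected amortized time $n^\delta(k|\Omega|)^{O(1)}$ per edge or query, can distinguish with probability $2/3$ at each query between $\mathrm{OPT}\ge(1-\varepsilon)|\Omega|$ and*

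*(a) $\mathrm{OPT}\le(\rho^*+\varepsilon)|\Omega|$, when the users are fixed and items arrive and depart;*

*(b) $\mathrm{OPT}\le(1/2+\varepsilon)|\Omega|$, under user updates.*

In particular, neither ratio of Theorem 3.1 can be improved by a constant within this time. Otherwise we could answer the queries by evaluating the solutions of a constant number of independent copies of the algorithm.

The proof occupies the rest of the paper. We begin with a random process of constant size.

### 4.1 Plans

A *plan* has dates $1,\dots,T$, an alphabet $\mathbb Z_m$, rational numbers $\nu>0$ and $\xi\in(0,1)$, and two rules. Both rules are applied to a uniform word $V\in\mathbb Z_m^T$ and an independent uniform start date $s\in[T]$.

- The *price rule* gives rational prices $w_t=w_t(s,V_{<t})\ge0$. A date with $w_t>0$ is a *sale*.
- The *offer rule* makes its first offer at date $s$. At a later date $t$, it makes an offer with a rational probability that depends only on $t$, the date $t'$ of the previous offer, and $V_{t'},\dots,V_{t-1}$. Each offer is independently *live* with probability $\xi$.

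Users will follow the price rule, and categories will follow the offer rule. Define
$$S_t=\mathbb E\bigl[w_t\mathbf 1\{t\text{ is the last sale}\}\bigr],\qquad D_t=\Pr[t\text{ is the last live offer}],$$
$$\mathrm{yes}=\sum_t\min(D_t,\nu S_t).$$

A *slope* is a random variable $\psi\in(0,1]$ generated from $s$, $V$, the dates of the offers and fresh randomness. It does not depend on which offers are live. Put $\chi(\psi)=1-\psi+\psi\ln\psi$, and define
$$\Psi_t(y)=\mathbb E[\psi\mid\text{offer at }t,\ V_{\ge t}=y],$$
$$\mathrm{no}=\mathbb E\chi(\psi)+\frac{\nu}{1-\xi}\,\mathbb E\max_t\,w_t\Psi_t(V_{\ge t}).$$

**Proposition 4.3.** *For every $\varepsilon>0$:*

*(a) some plan and slope have $\mathrm{yes}\ge1-\varepsilon$ and $\mathrm{no}\le\rho^*+\varepsilon$;*

*(b) some plan with $w_t=\mathbf 1\{t=s\}$ and some slope have $\mathrm{yes}\ge1-\varepsilon$ and $\mathrm{no}\le1/2+\varepsilon$.*

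### 4.2 Proof of Proposition 4.3

In both parts we define time-homogeneous rules on an infinite word and cut them off at date $T$. The slope is computed from the uncut process. In the uncut process, each offer will be followed by another with a probability $q<1$ that is independent of the past. Number the offers from $0$. As $t$ grows,
$$T\cdot\Pr[\text{offer } i\text{ is at date }t]=\Pr[\text{offer } i\text{ occurs within }t-1\text{ steps of the start}]\ \uparrow\ q^i. \tag{1}$$

Let $S_\infty$ be the expected price at the last sale of the uncut process, and set $\nu=1/S_\infty$. By the same summation over start dates, $TS_t$ is at least a quantity that increases to $S_\infty$. Likewise $TD_t$ is at least a quantity that increases to $\Pr[\text{some offer is live}]\ge1-(1-q)/\xi$. Hence
$$\liminf_{T\to\infty}\mathrm{yes}\ge1-(1-q)/\xi .$$
We will let $q\to1$, with $\xi$ of order $\sqrt{1-q}$. It remains to bound $\mathrm{no}$.

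**Part (b).** An offer is followed by one on the next date with probability $q$, and otherwise the offers stop. Let $\psi=q^I$, where $I$ is the number of offers. By (1), $\Psi_t$ tends to $\mathbb E[Iq^I]/\mathbb E I=q/(1+q)^2\le1/4$. As $q\to1$, the law of $\psi$ tends to the uniform law, so $\mathbb E\chi(\psi)\to1/4$. The two terms sum to $1/2$ in the limit.

**Part (a).** We use the process of [13]. Fix a rational $g>1$ and a positive integer $\Delta$. The letter $V_t$ determines the step $L_{t+1}-L_t$ of a walk, which is $+1$ with probability $1/(1+g)$ and $-1$ otherwise. Let $J_t=\max_{t'\ge t}L_{t'}-L_t$. This depends only on $V_{\ge t}$, and $\Pr[J_t\ge j]=g^{-j}$. Put $\varphi(j)=\max(0,1-g^{j-\Delta})$.

*The offer rule.* After an offer at date $t$, let $r_1<r_2<\cdots$ be the later dates at which the walk is at level $L_t-1$. Almost surely there is at least one such date and there are finitely many. Measure heights from that level. Let $m^k$ be the greatest height on $[t,r_k]$, and let $m_j^k$ be the greatest height on $[r_j,r_k]$. Define $p_1,p_2,\dots$ successively by
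$$\sum_{j\le k}p_j\,\varphi(m_j^k)=\varphi(m^k).$$
The coefficient of $p_k$ is $\varphi(0)>0$.

We check by induction that $0\le p_k\le1-P$, where $P=\sum_{j<k}p_j$. The case $k=1$ is clear. Since $m_j^k\le m^k$, we have $p_k\varphi(0)\le(1-P)\varphi(m^k)$, which gives the upper bound. If $m^k=m^{k-1}$, the earlier terms have not increased, so $p_k\ge0$. If $m^k>m^{k-1}$, then $m_j^k=m^k$ for all $j<k$, so $p_k\varphi(0)=(1-P)\varphi(m^k)\ge0$.

The next offer is made at $r_k$ with probability $p_k$, and there is none with the remaining probability. This is a valid offer rule, because $p_1,\dots,p_k$ are known at date $r_k$. At the last return, the defining equation becomes
$$\sum_jp_j\,\varphi(J_{r_j})=\varphi(J_t+1). \tag{2}$$
Taking expectations gives $q=\mathbb E\varphi(J_t+1)/\mathbb E\varphi(J_t)<1$.

*The slope.* Call an offer at date $t$ *low* if $J_t<\Delta$. Let $I$ be the number of low offers, and set $\psi=g^{-I}$. By (2), an offer that is not low is almost surely not followed by a low one. So the low offers form a prefix, and
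$$\Pr[I>i]=q^i(1-g^{-\Delta}). \tag{3}$$

Suppose that offer $i$ is at date $t$. We claim that
$$\mathbb E[\psi\mid\text{the whole walk, the offers up to }t]\le g^{J_t-\Delta-i}. \tag{4}$$

First let $J_t<\Delta$. Then all earlier offers are low. For each offer, at date $t'$ say, form the number $g^{-\ell}(1-\varphi(J_{t'}))$, where $\ell$ counts the low offers before it. Once the offers have stopped, use $g^{-I}$. Given the walk, these numbers form a bounded martingale. This follows from (2) and the identity
$$g^{-\mathbf 1\{j<\Delta\}}\bigl(1-\varphi(j+1)\bigr)=1-\varphi(j).$$
The martingale ends at $\psi$, so (4) holds with equality.

Now let $J_t\ge\Delta$. The history up to $t$ is followed by $J_t=0$ with positive probability, and in that case all earlier offers are low. So up to date $t$, the walk has not climbed $\Delta$ above any earlier offer since that offer was made. Offer $i'<i$ was made at level $L_t+i-i'$, so it is low whenever $J_t-(i-i')<\Delta$. Hence $I\ge i+\Delta-J_t$, which proves (4).

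The history before $t$ is independent of $V_{\ge t}$. So on the infinite word, (4) and (1) give
$$\Psi_t\le\min(1,\theta_tg^{J_t}),\qquad\text{where }\ \theta_t\to\theta:=g^{-\Delta}\frac{1-q}{1-q/g}\ \text{ as }t\to\infty .$$
Averaging over the letters after date $T$ can only lower $\mathbb E\max_tw_t\Psi_t$, so we may use this bound.

*The price rule.* Fix an integer $K$. For $j=0,\dots,K$, make a sale at price $g^j$ on the first date $t\ge s$ with $L_t=L_s+j$. Then
$$S_\infty=\mathbb Eg^{\min(J_s,K)}=1+K(1-1/g).$$
At every sale we have $w_tg^{J_t}=g^{J_s}$. Fix $\theta'>\theta$. For all but boundedly many start dates $s$,
$$\mathbb E\bigl[\max_tw_t\Psi_t\mid s\bigr]\le\mathbb E\min(g^K,\theta'g^{J_s})\le\theta'S_\infty+1 .$$
Letting $T\to\infty$ and then $K\to\infty$, we see that $\mathrm{no}$ is asymptotically at most $\mathbb E\chi(\psi)+\theta/(1-\xi)$.

*The constant.* Write $g=e^\eta$, and let $\eta\to0$ with $\Delta\eta\to z$. Summing over the law of $J_t$ gives
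$$\mathbb E\varphi(J_t)=1-g^{-\Delta}-\Delta(1-1/g)g^{-\Delta}\ \to\ 1-(1+z)e^{-z}=e^{-z},$$
$$\mathbb E\varphi(J_t)-\mathbb E\varphi(J_t+1)=\Delta(1-1/g)(g-1)g^{-\Delta}\ \sim\ \eta ze^{-z}.$$
Thus $1-q\sim z\eta$ and $\theta\to ze^{-z}/(1+z)$. The function $x\mapsto\chi(e^{-x})$ is bounded and has derivative $xe^{-x}$. So (3) gives
$$\mathbb E\chi(\psi)\to(1-e^{-z})\int_0^\infty xe^{-(1+z)x}\,dx=\frac{e^{-z}}{1+z}.$$
The two limits sum to $e^{-z}=\rho^*$. ∎

## 5 From Plans to Overlapping Categories

Throughout this section the plan is fixed, and $o(1)$ refers to $N\to\infty$. Vectors lie in $\{0,1\}^{h^2}$.

### 5.1 Tiles and Labels

**Lemma 5.1.** *Fix a finite set $\Gamma$. There are a set $X$, an integer $\kappa$, a family $\mathcal T(a)$ of subsets of $X$ (called tiles) for each vector $a$, and a labeling $\ell_b:X\to\Gamma$ for each vector $b$, with the following properties.*

1. *Each of these objects has size $N^{o(1)}$ and can be constructed in time $N^{o(1)}$. Every tile has size $|X|/\kappa$, and the fibers of $\ell_b$ have equal sizes.*
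2. *If $a\perp b$, then some $\kappa$ tiles of $\mathcal T(a)$ partition $X$, and $\ell_b$ is constant on each of them.*
3. *Otherwise, each label occupies at most a $(1+o(1))/|\Gamma|$ fraction of each tile of $\mathcal T(a)$.*

*Proof.* Make $\Gamma$ a cyclic group. Take a prime field $\mathbb F$ of size $\Theta(h\log h)$ and a subset $I\subset\mathbb F$ of size $h$. Put $Z(r)=\prod_{i\in I}(r-i)$. Cut each vector $a$ into $h$ blocks of length $h$, indexed by $I$. Let $\tilde a:\mathbb F\to\mathbb F^h$ be the polynomial map of degree less than $h$ that interpolates the blocks.

The set $X$ consists of all tuples $(r,\sigma,x,y)$ with $r\in\mathbb F\setminus I$, a function $\sigma:\mathbb F\to\Gamma$, $x\in\mathbb F^h$ and $y\in\Gamma$. Define
$$\ell_b(r,\sigma,x,y)=y-\sigma\bigl(\langle x,\tilde b(r)\rangle\bigr).$$
For each $\mu\in\mathbb F^h$, each $\gamma\in\Gamma$ and each polynomial $\pi$ of degree less than $h$, the family $\mathcal T(a)$ contains the tile
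$$\Bigl\{\bigl(r,\ \sigma,\ \tilde a(r)+Z(r)\mu,\ \gamma+\sigma(Z(r)\pi(r))\bigr)\ :\ r\in\mathbb F\setminus I,\ \sigma:\mathbb F\to\Gamma\Bigr\}.$$
All sizes are $2^{O(h\log h)}=N^{o(1)}$, and property 1 holds with $\kappa=|\mathbb F|^h|\Gamma|$.

The polynomial $G_\mu=\langle\tilde a+Z\mu,\tilde b\rangle$ has degree less than $2h$. Its values on $I$ are the inner products of corresponding blocks of $a$ and $b$, which are integers between $0$ and $h<|\mathbb F|$. On the tile above, the label is $\gamma+\sigma(Z(r)\pi(r))-\sigma(G_\mu(r))$.

If $a\perp b$, then $G_\mu=Z\pi_\mu$ for some $\pi_\mu$ of degree less than $h$. The tile $(\mu,\gamma,\pi_\mu)$ has the constant label $\gamma$. These tiles partition $X$, because for fixed $(r,\sigma)$ the map $(\mu,\gamma)\mapsto(x,y)$ is a bijection.

Otherwise $G_\mu-Z\pi$ is a nonzero polynomial for every $\pi$. It vanishes on an $o(1)$ fraction of the values of $r$. For every other $r$, the label is uniform as $\sigma$ varies. ∎

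### 5.2 The Gap Instance

We say that a vector $b$ *hits* a list $A$ if it is orthogonal to some member of $A$.

**Proposition 5.2.** *Fix a plan, a slope and $\varepsilon>0$. For large $N$, any lists $A_1,\dots,A_T$ and vectors $b_1,\dots,b_T$ define a coverage instance with the following properties.*

1. *The sets of users and categories depend only on $N$ and have size $N^{o(1)}$.*
2. *Each item has a date and is a candidate for one user. The items of date $t$ can be listed in time $|A_t|N^{o(1)}$ from $A_t$ and $b_1,\dots,b_{t-1}$. If $w_t=\mathbf 1\{t=s\}$, then all items of a user have the same date, which depends only on the user.*
3. *If every $b_t$ hits $A_t$, then $\mathrm{OPT}\ge(\mathrm{yes}-\varepsilon)|\Omega|$.*
4. *If no $b_t$ hits $A_t$, then $\mathrm{OPT}\le(\mathrm{no}+\varepsilon)|\Omega|$.*

Every user and every category will carry a word, which is a sum of many contributions that are usually zero. An item resamples one contribution. For an ordinary item this rarely changes anything, so the item covers categories whose words continue like the word of its user. An orthogonal pair supplies items that set this contribution, and hence the rest of the word, to any desired value.

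*Proof.* We choose a small rational $p>0$ and then a large integer $R$, both independent of $N$. A *tape* is a sequence of $T$ entries from a finite set, chosen so that a uniform entry can simulate the coins of the offer rule at any date. Choose $\Gamma$ so that a uniform label consists of three independent parts: a flag that is *active* with probability $p$, a uniform vector in $\mathbb Z_m^T$, and a uniform tape.

**Words.** A *point* $\mathbf x$ consists of $v_0\in\mathbb Z_m^T$ and elements $x_{t,j}\in X$ for $t\in[T]$ and $j\in[R]$. If the label $\ell_{b_t}(x_{t,j})$ is active, let $v_{t,j}$ be its vector with the first $t-1$ entries replaced by zero. Otherwise let $v_{t,j}=0$. Define
$$V=v_0+\sum_{t,j}v_{t,j},\qquad U_t=\Bigl(v_0+\sum_{t'<t}\sum_jv_{t',j}\Bigr)_{\ge t}.$$
Both $V_{<t}$ and $U_t$ can be computed without $b_t,\dots,b_T$. For a uniform point, $V$ is uniform and independent of the family $(x_{t,j})$, because $v_0$ is uniform. For the same reason, $V_{<t}$, $U_t$ and that family are mutually independent.

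**Categories.** A category is a tuple $(\mathbf x,s,C_0,y_1,\dots,y_T,\alpha)$. Here $\mathbf x$ is a point, $s\in[T]$, $C_0$ is a tape, $y_t\in X$, and $\alpha\in\mathbb Z_M$ for an $M$ chosen below. For $t\ge1$, let $C_t$ be the tape in the label $\ell_{b_t}(y_t)$.

The category runs the offer rule on $(s,V)$. At date $t$ it takes its coins from entry $t$ of $C_{t'}$, where $t'$ is the date of its latest earlier live offer, or $0$ if there is none. For a uniform category, the entries used are uniform, mutually independent, and independent of $(\mathbf x,s,\alpha)$. So the offers have the law prescribed by the plan.

Whether there is a live offer at $t$ depends only on $s$, $V_{<t}$ and $C_0,\dots,C_{t-1}$. Such an offer is the last live one exactly when $(V_{\ge t},C_t)$ lies in a certain set $\mathcal E_t$. Thus $D_t=\Pr[\text{live offer at }t]\cdot\Pr[\mathcal E_t]$.

**Users and items.** There are $c_0$ users for each triple $(\mathbf x,s,i)$ with $i\in[R]$. Suppose that such a user $u$ has a sale at date $t$, with price $w=w_t(s,V_{<t})$. It receives one candidate item for each $a\in A_t$, each pair of tiles $P,P'\in\mathcal T(a)$, and each cyclic interval of $\mathbb Z_M$ of length $\iota_tw$. The item belongs to the categories that satisfy all of the following.

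- (i) There is a live offer at date $t$.
- (ii) $U_t$, and all $x_{t',j}$ with $t'\ge t$ other than $x_{t,i}$, are the same as for $u$.
- (iii) $x_{t,i}\in P$.
- (iv) $y_t\in P'$.
- (v) $\alpha$ lies in the interval.

These five events are independent for a uniform category. The probability of (i)–(iv) depends only on $t$. Let $\iota_t$ be a constant $c_1$ divided by this probability, with $c_1$ chosen to make all lengths integers. Then an item of price $w$ covers a fraction $c_1w/M$ of $\Omega$.

Set $M=c_1k/\nu$, where $k$ is the number of users, so that this fraction is $\nu w/k$. Choose $c_0=N^{o(1)}$ to be a multiple of $\kappa^2$ times a suitable constant, large enough that $M$ is an integer exceeding all interval lengths. Properties 1 and 2 follow.

**Property 3.** For each $t$, fix a partition of $X$ as in Lemma 5.1(2), using a vector of $A_t$ orthogonal to $b_t$. Consider a triple $(\mathbf x,s,i)$ whose last sale is at a date $t$ with $D_t>0$, and whose label at $(t,i)$ is inactive. Draw a pair of tiles from the partition as follows.

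- Draw $(Y,C)$ uniformly from $\mathcal E_t$.
- Choose $P$ uniformly among the tiles whose label is active and whose vector, from entry $t$ on, equals $Y-V_{\ge t}(\mathbf x)$.
- Choose $P'$ uniformly among the tiles whose tape is $C$.

Distribute the $c_0$ users of the triple over the pairs $(P,P')$ in exactly these proportions. Users of all other triples display nothing. It remains to choose the intervals.

Ignore $\alpha$ for the moment, and call a set defined by (i)–(iv) a $(t,i)$*-box*. Two $(t,i)$-boxes in use are equal or disjoint. Let $M\Lambda_{t,i}$ be the total length of the intervals to be chosen for the $(t,i)$-box that contains a given category. Put
$$\bar w_t(y)=\mathbb E\bigl[w_t\mathbf 1\{t\text{ is the last sale}\}\mid V_{\ge t}=y\bigr].$$
We claim that, in terms of the data of the category,
$$\Lambda_{t,i}=\frac{\nu(1-p)}{R}\cdot\frac{\mathbf 1\{t\text{ is the last live offer}\}}{D_t}\cdot\frac{\mathbf 1\{(t,i)\text{ is active}\}}{p}\cdot\bar w_t\bigl((V-v_{t,i})_{\ge t}\bigr). \tag{5}$$

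Indeed, $\Lambda_{t,i}$ is the density of the measure obtained by spreading mass $\nu w/k$ uniformly over the box of each relevant user. A fraction $(1-p)/R$ of the users have index $i$ and are inactive at $(t,i)$. Among these, the suffix $y=V_{\ge t}(u)$ is uniform and independent of the shared elements $x_{t',j}$, and it carries the weight $\bar w_t(y)$. The pair $(Y,C)$ is drawn independently, with density $\mathbf 1_{\mathcal E_t}/\Pr[\mathcal E_t]$. For a uniform category that is active at $(t,i)$, the corresponding variables $(V-v_{t,i})_{\ge t}$, $V_{\ge t}$ and $C_t$ are independent and uniform. The remaining data are uniform subject to (i). Multiplying the densities gives (5).

By (5), only one date contributes to any category, and every $\Lambda_{t,j}$ is constant on each $(t,i)$-box in use. Place the intervals of such a box end to end, starting at position $M\sum_{j<i}\Lambda_{t,j}$. For fixed values of the coordinates other than $\alpha$, the chosen intervals are then consecutive in $\mathbb Z_M$. So the covered fraction of $\Omega$ is $\mathbb E\min(1,\sum_{t,i}\Lambda_{t,i})$, which does not depend on $N$.

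Given $s$, $V$ and the tapes, the labels at $(t,1),\dots,(t,R)$ are independent and uniform. The product of the last two factors in (5) is bounded and has mean $S_t$. By the law of large numbers, as $R\to\infty$ the covered fraction tends to
$$\sum_t\min\bigl(D_t,\ \nu(1-p)S_t\bigr)\ge(1-p)\,\mathrm{yes}.$$
This proves property 3 for small $p$ and large $R$.

**Property 4.** Fix any feasible set $H$ of items, and draw a uniform category together with its slope $\psi$. For $e\in H$, let $K_e$ be the indicator of conditions (ii), (iii) and (v). It is a function of $(\mathbf x,\alpha)$. By Lemma 5.1(3), there is $\lambda=1+o(1)$ such that $\Pr[y_t\in P'\mid C_t]\le\lambda/\kappa$ for every tile $P'$ of date $t$. Put
$$Y_t=\frac\lambda\kappa\sum_{e\in H\text{ of date }t}K_e .$$

Given $(\mathbf x,s,\alpha)$ and the tapes, the elements $y_t$ are independent. So the category is covered with conditional probability at most $1-\prod_t(1-\min(1,Y_t))$, where the product is over its live offers. Now average over which offers are live, and write $O_t$ for the indicator of an offer at $t$. The probability of being covered is at most
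$$1-\prod_t\bigl(1-\xi O_t\min(1,Y_t)\bigr)\ \le\ 1-\exp\Bigl(-\frac{\xi}{1-\xi}\sum_tO_tY_t\Bigr)\ \le\ \chi(\psi)+\frac{\xi\psi}{1-\xi}\sum_tO_tY_t .$$
The last step is the tangent inequality $1-e^{-x}\le\chi(\psi)+\psi x$.

Consider an item $e\in H$ of user $u$, with date $t$ and price $w$. The variables $U_t$, $(x_{t',j})_{t'\ge t}$ and $\alpha$ determine both $K_e$ and $V_{\ge t}$. They are independent of $s$, $V_{<t}$ and the coins. Since $e$ covers a fraction $\nu w/k$ of $\Omega$, it follows that
$$\frac\xi\kappa\,\mathbb E[\psi O_tK_e]=\frac{\nu w}{k}\,\mathbb E\bigl[\Psi_t(V_{\ge t})\mid K_e=1\bigr].$$
When $K_e=1$, the suffix $V_{\ge t}$ of the category equals that of $u$ unless one of the two is active at $(t,i)$. By Lemma 5.1(3), the category is active there with probability at most $2p$. At most a fraction $Tp$ of the users are active at their own index $i$ on some date. Each user displays at most one item, so
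$$\frac{f(H)}{|\Omega|}\le\mathbb E\chi(\psi)+\frac{\lambda\nu}{1-\xi}\Bigl(\mathbb E\max_tw_t\Psi_t(V_{\ge t})+(T+2)\,p\,w_{\max}\Bigr),$$
where $w_{\max}$ is the largest price of the plan. This is at most $\mathrm{no}+\varepsilon$ for small $p$ and large $N$. ∎

## 6 Lower Bounds on Time and Memory

### 6.1 Proof of Theorem 4.2

The gap in Proposition 5.2 requires orthogonal pairs at all $T$ dates at once, while a reduction is handed a single OV instance. We use the advice to supply the other dates.

Apply Propositions 4.3 and 5.2 with error $\varepsilon/2$ each, using the plan for part (a) or part (b) as appropriate. Set
$$\delta=(T+1)^{-2},\qquad K=\lfloor N^{\delta/10}\rfloor,\qquad Q=K^{T+2},$$
$$n_t=Q^{T+1-t},\qquad\Theta_t=K^{t+1}n_t\qquad(1\le t\le T+1).$$
Put $n=Kn_1=K^{1/\delta}\le N^{1/10}$. Suppose that an algorithm as in the theorem exists. By taking the majority of $O(\log N)$ copies, we make its error at most $1/N$ per query.

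A *$t$-instance* is a pair of lists $(A,B)$ of $n_t$ and $Q$ vectors respectively. It is *sparse* if at least one, but fewer than $Q/K$, of the entries of $B$ hit $A$.

**The update sequence.** Take a complete $Q$-ary tree with its root at depth $1$ and its leaves at depth $T+1$. Place a $t$-instance at each node of depth $t\le T$. The children of the node correspond to the entries of its list $B$. So the path to a node of depth $t$ specifies vectors $b_1,\dots,b_{t-1}$.

Traverse the tree depth first. On entering an internal node, insert the items of date $t$ defined by its list $A$ and by $b_1,\dots,b_{t-1}$. On leaving the node, delete them. At each leaf, make a query. In part (b) these changes are user updates, by Proposition 5.2(2).

At most $n$ edges are ever present, and there are $n_1N^{o(1)}$ operations. The expected total time, including the time to generate the updates, is $Kn_1N^{o(1)}=o(\Theta_1)$.

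Call a node of depth $t$ *slow* if its subtree takes more than $\Theta_t$ steps. Call a leaf *high* if the answer there is that OPT is large. Call an internal node *high* if at least $Q/K$ of its children are high. A node that is neither slow nor high is *quiet*. Since $\Theta_t/\Theta_{t+1}=Q/K$, a quiet node has fewer than $2Q/K$ children that are not quiet.

**Hints.** The *hint* for a node of depth $t$ consists of:

- the address of the node and the vectors $b_1,\dots,b_{t-1}$;
- the memory contents on entering the node;
- the instances at its proper descendants;
- the next $\Theta_t$ random words.

If more than $\Theta_1$ steps have already elapsed, the hint is empty. A hint has at most $N^{1/4}$ bits.

Given a hint and any $t$-instance $(A,B)$, the *solver* places $(A,B)$ at the node and simulates the subtree for at most $\Theta_t$ steps. It records changes to the memory in a dictionary, so it need not copy the hint. If the simulation finishes and fewer than $2Q/K$ children are not quiet, it tests the corresponding entries of $B$ against all of $A$. It *succeeds* if it finds an orthogonal pair. Since $\Theta_t\le n_tQ/K$, it runs in time $N^{o(1)}n_tQ/K$.

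**Some depth has good hints.** For each $t$, let $\mathcal D_t$ be any distribution on sparse $t$-instances. Fill the tree with independent samples from these distributions. With probability $1-o(1)$, the root is not slow and every query that satisfies the promise is answered correctly. Assume that this happens.

The root is not high. Otherwise sparsity would let us descend repeatedly to a high child whose vector is not a hit. We would reach a high leaf at which no $b_t$ hits $A_t$, contrary to Proposition 5.2(4). So the root is quiet.

Now start at the root $v_1$ and follow the first hit at each node, obtaining nodes $v_1,\dots,v_{T+1}$. The leaf $v_{T+1}$ is high by Proposition 5.2(3). So for some $t$, the node $v_t$ is quiet and $v_{t+1}$ is not. For this $t$, the solver succeeds on the instance at $v_t$ when given the hint for $v_t$.

Hence there is a fixed $t$ for which this success has probability at least $1/(2T)$. The identity of $v_t$ is determined by the instances at its ancestors. The instance at $v_t$ therefore has law $\mathcal D_t$ and is independent of the hint for $v_t$. By averaging, some fixed hint succeeds on $\mathcal D_t$ with probability at least $1/(2T)$.

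The distributions $\mathcal D_1,\dots,\mathcal D_T$ were arbitrary. So there is a single $t$ such that every distribution on sparse $t$-instances admits such a hint. By the minimax theorem, some distribution on hints succeeds on every sparse $t$-instance with probability at least $1/(2T)$. There are at most $2^{2nh^2}$ instances. By a Chernoff bound and a union bound, as in [19], there is a list of $O(Tnh^2)$ hints such that on each sparse instance at least a $1/(4T)$ fraction of them succeed. This list and $t$ form the advice, which has fewer than $N$ bits.

**Solving OV.** Cut the two input lists into blocks of $n_t$ and $Q$ vectors, padding by repetition. For each pair of blocks $(A,B)$, run the solver with $O(T)$ random hints from the list. Also test $O(K)$ random entries of $B$ against all of $A$.

If the pair is sparse, the first step finds an orthogonal pair with probability at least $2/3$. If it has at least $Q/K$ hits, the second step does. Neither step ever reports a false pair. The total time is $N^{2+o(1)}/K=N^{2-\delta/10+o(1)}$, which contradicts Hypothesis 4.1. ∎

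### 6.2 An Unconditional Memory Bound

**Corollary 6.1.** *For every $\varepsilon>0$, any randomized one-pass algorithm that distinguishes $\mathrm{OPT}\ge(1-\varepsilon)|\Omega|$ from $\mathrm{OPT}\le(\rho^*+\varepsilon)|\Omega|$ with probability $2/3$ needs $n^{1-o(1)}$ bits of memory. This holds for insertion-only streams of at most $n$ items of a coverage instance with $k,|\Omega|=n^{o(1)}$.*

*Proof.* For $j\in[N]$, let $a^j$ be the binary expansion of $j$ followed by its complement. Let $b^j$ be the bitwise complement of $a^j$, and pad both with zeros. Then $a^j\perp b^{j'}$ exactly when $j=j'$.

For each date $t$, choose a uniform index $j_t$ and put $b_t=b^{j_t}$. Let $A_t$ be a uniform subset of $\{a^1,\dots,a^N\}$, conditioned either to contain $a^{j_t}$ or to omit it. Stream the items of Proposition 5.2 in order of date, using the plan of Proposition 4.3(a). Here $n=N^{1+o(1)}$.

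Switch the dates from "omit" to "contain" one at a time. The acceptance probability rises by at least $1/3$ in total, so it rises by at least $1/(3T)$ at some date $t$. Fix the data of the other dates and the random bits so as to preserve this gap.

The memory after date $t$ is now a function of $A_t$, and the rest of the stream is a function of $j_t$. So for independent uniform $A_t$ and $j_t$, the memory and $j_t$ predict whether $a^{j_t}\in A_t$ with probability at least $1/2+1/(6T)$. The $N$ membership bits are independent, so Fano's inequality shows that the memory has $\Omega(N/T^2)$ bits. ∎

## 7 Conclusions and Future Work

For diversity measured at the user, item and system levels, we have determined the best ratios that subpolynomial update time allows against an oblivious adversary, assuming non-uniform OV. They are $1/2$ when users arrive and depart, and $\rho^*$ when items do.

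Two questions remain. The first is whether the advice can be removed from the hypothesis. The second is to find the thresholds for $TUDiv$ and $TIDiv$ without the system-level term. Under edge updates, that problem already contains dynamic bipartite matching.
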